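# Train on the Sum, Test on the Product: How Far Bilevel Positional Encoding Extrapolates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel Positional Encoding (BiPE) locates a token by its segment and its offset in that segment. Texts with $N$ segments of up to $B$ tokens can have length $NB$, yet each of their positions already occurs in a text of length $N+B$. We ask whether such short texts determine the whole model, and prove that they do. For softmax Transformers of any fixed architecture with bounded weights, agreement up to length $O(N+B)$ implies $\epsilon$-agreement on all texts with at most $N$ segments of at most $B$ tokens. The bound is tight. It allows arbitrary bounded position tables, arbitrary rotary frequencies, and hard masks that look back any fixed number of segments. With ALiBi heads, $O(N+B\log B)$ suffices. Flat encodings need $\Omega(NB)$, and so does BiPE once its masks address segments absolutely. With $h$ levels and global or within-segment heads, the required length is the sum of the $h$ index ranges, up to a constant factor.

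## 1 Introduction

A word in a book can be located by counting words from the beginning, or by giving a sentence number and a place in the sentence. The two addresses differ in how quickly they can be reached. The millionth word occurs only in a text of a million words. The thousandth word of the thousandth sentence occurs in a text of two thousand tokens.

He et al. (2024) built BiPE on addresses of the second kind, and argued that length extrapolation is really extrapolation in the number of segments. Their evidence for this claim is experimental, since their theorems concern embedding size. The example suggests a precise version of it:

> *If two BiPE Transformers agree on texts of length about $N+B$, must they agree on texts of length $NB$?*

Seeing every position is not enough by itself. A deep model relates many segments to one another, and it might change its behavior only when most of them are long. We show that two layers can do exactly this if their attention masks address segments absolutely.

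In this paper, we prove that with the relative masks of BiPE the answer is yes at every fixed depth. We shorten a text by keeping some segments intact and replacing each of the others by a bare separator, so that all surviving tokens keep their positions. The difficulty lies in choosing the segments. They must be nearly closed under the model's shifts. They must also be a fair sample of the prefixes that the model consults, and a long shift can lead to prefixes of very different sizes.

We then test the hypotheses one at a time. Finally, we treat the hierarchical version of BiPE that He et al. left as a future direction.

## 2 Related Work

### 2.1 Training-Length Bounds for Length Extrapolation

Huang et al. (2025) proved asymptotic length generalization for targets with periodic and local positional structure. Chen et al. (2025) formalized the required training length of a function class. Yang et al. (2026) showed that no computable bound exists for unrestricted Transformers. Henry et al. (2026) give bounds at any depth for fixed-precision models without positional encodings, optionally with local windows.

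The closest work is Izzo et al. (2025), from whom we take both the notion of approximate agreement and the idea of simulating a long input by a random short one. They treat one layer with periodic embeddings and two layers with local biases, with bounds that grow with the period and the window. Their guarantees cover all lengths, which is impossible when a table has unseen entries. Ours cover the full range of the tables. They hold at every depth, require neither periodicity nor locality, and do not depend on how far a mask reaches.

### 2.2 Structured Positions for Length Extrapolation

Multilevel positions also appear in Segatron (Bai et al., 2021) and 2D-RoPE (Wen et al., 2026). Wen et al. prove polynomial extrapolation for a one-layer model on the copy task. Singh et al. (2026) and Han et al. (2026) separate relative from absolute flat encodings in one-layer settings, where long inputs contain untrained positions. In our separation, every position occurs in some short text.

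Randomized positions (Ruoss et al., 2023) and PoSE (Zhu et al., 2023) imitate long inputs by editing position indices. Under BiPE, a run of separators has a similar effect inside an ordinary input.

## 3 Method

### 3.1 Segments and Positions

The alphabet contains a separator $\#$, which ends a segment, and at least two other symbols $\mathtt a,\mathtt b$. Token $i$ has position $\pi_i=(n_i,o_i)$, where $n_i\ge1$ is its segment index and $o_i\ge1$ is its offset. For $N,B\ge2$, let $\mathcal X$ be the set of nonempty texts with at most $N$ segments of at most $B$ tokens each. The last segment may be unfinished. A text in $\mathcal X$ is *full* if it has length $NB$.

### 3.2 Bilevel Transformers

**Layers.** States lie in $[-1,1]^d$, and all norms are sup norms. The input state $u_0(i)$ is an arbitrary function of the symbol and position of token $i$. There are $L$ layers of $H$ heads.

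Each head has a kernel $K(\pi_i,\pi_j)\ge0$. Let $P(i,\cdot)$ be the probability distribution on $j\le i$ proportional to this kernel. If the kernel vanishes for all such $j$, put $P(i,i)=1$. A head in layer $\ell$ returns

$$\mathrm{out}(i)=\frac{\sum_j P(i,j)\,e^{s_{ij}}\,u_{\ell-1}(j)}{\sum_j P(i,j)\,e^{s_{ij}}}.\tag{1}$$

The score $s_{ij}\in[0,\ln\kappa]$ is $C$-Lipschitz in each of $u_{\ell-1}(i)$ and $u_{\ell-1}(j)$, and may depend arbitrarily on $(\pi_i,\pi_j)$. The state $u_\ell(i)$ is a $C$-Lipschitz function of $u_{\ell-1}(i)$ and the head outputs. The model's output $f(x)$ is the final state of the last token.

**Heads.** Three kinds may be mixed freely.

- A *global head* has $K=1$. With bounded weights, this includes BiPE-RoPE at any frequencies and any bounded table of T5 biases.
- A *shift head* has a kernel that vanishes unless $n_i-n_j=c$, for a fixed $c\ge0$, and is otherwise arbitrary. The masks in the Bi-NFA construction of He et al. are of this kind.
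- An *ALiBi head* has $K=e^{-\lambda(n_i-n_j)}$ with $\lambda\ge\lambda_0>0$, as in BiPE-ALiBi.

The *architecture* is the tuple $(L,H,d,C,\kappa,\lambda_0)$. It places no restriction on the shifts.

**Certifying length.** For a class of models, $\mathrm{Len}_\epsilon$ is the least $n$ such that all $f,f'$ in the class satisfy

$$\max_{x\in\mathcal X}\|f(x)-f'(x)\|\le\max_{y\in\mathcal X,\ |y|\le n}\|f(y)-f'(y)\|+\epsilon .$$

One may think of $f'$ as a target and of $f$ as any model that fits it on short texts.

In all lower bounds, $\epsilon\le1/100$, $N$ is a multiple of 6, $B$ is even, $L\geq 2$, and $H,d,C,\kappa$ exceed an absolute constant.

### 3.3 Theoretical Analysis of Extrapolation

A *flat* model has global heads and uses $\pi_i=i$. We test it on the same set $\mathcal X$.

**Theorem 3.1** (Lower bound for flat encodings). *Flat models have $\mathrm{Len}_\epsilon=\Omega(NB)$. This holds separately for learned absolute embeddings, for learned T5 biases, and for RoPE with frequency $\pi/(NB)$.*

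**Theorem 3.2** (Upper bound for BiPE). *Fix an architecture and $\epsilon>0$. Models with global and shift heads have*

$$\mathrm{Len}_\epsilon=O(N+B),$$

*which matches the lower bound $\max\{N,B\}$. If ALiBi heads are also allowed, then $\mathrm{Len}_\epsilon=O(N+B\log B)$. The constants depend only on the architecture and $\epsilon$.*

The proofs are in Appendix A. The shortening $x\mapsto y$ behind Theorem 3.2 is random, and it uses nothing about the two models except their architecture and shifts. It therefore turns any test distribution on $\mathcal X$ into a training distribution on short texts, with

$$\mathbb E\|f(x)-f'(x)\|\le\mathbb E\|f(y)-f'(y)\|+\epsilon .$$

The target can also be an automaton, such as a Bi-NFA of He et al.

**Corollary 3.3** (Extrapolation on automata). *Let a language have a deterministic automaton with $Q$ states. Suppose that, on the texts in $\mathcal X$ up to a length $O(QN+B\log B)$, the first coordinate of $f$ is at least $\epsilon$ on members and at most $-\epsilon$ on nonmembers. Then its sign is correct on all of $\mathcal X$.*

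## 4 Ablation Study

We examine the design of BiPE through four questions, each answered by a proof.

- **Q1**: Must hard masks between segments be relative?
- **Q2**: Must the ALiBi slopes be bounded below?
- **Q3**: Must the scores be bounded?
- **Q4**: Do more levels help?

### 4.1 Necessity of Each Hypothesis

A *pointer head* attends uniformly to segment $p(n_i)$, for an arbitrary fixed function $p$ with $p(n)\le n$. It is the absolute counterpart of a shift head.

**Theorem 4.1** (Lower bounds for variants of BiPE).

1. *With pointer heads, $\mathrm{Len}_\epsilon=\Omega(NB)$.*
2. *With one shift head and one ALiBi head of slope $2\ln B/N$, $\mathrm{Len}_\epsilon=\Omega(NB/\log B)$.*
3. *With global heads and $\kappa=B$, $\mathrm{Len}_\epsilon=\Omega(NB)$.*

Part 1 and Theorem 3.2 give a reason for the asymmetry of BiPE. Inside a segment, masks may use positions arbitrarily. Between segments, relative masks permit extrapolation and absolute masks can destroy it. The reason is that finitely many shifts of $\mathbb Z$ always have small, nearly invariant sets, whereas arbitrary pointers can form an expander.

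### 4.2 More Than Two Levels

Give each symbol a level in $\{1,\dots,h\}$, with every level represented. Ordinary symbols have level 1, sentence separators level 2, paragraph separators level 3, and so on. Positions are tuples $(c_1,\dots,c_h)$, starting at $(1,\dots,1)$. After a symbol of level $t$, the coordinate $c_t$ increases by one and all lower coordinates return to 1. Every symbol of level at least 2 ends a segment.

Let $\mathcal X$ now consist of the texts whose positions satisfy $c_t\le B_t$ for all $t$, where $B_t\ge2$. Their lengths reach $T=B_1\cdots B_h$.

**Theorem 4.2** (Tight bound for hierarchical encodings). *For models with global heads and heads whose kernels are confined to the current segment,*

$$\mathrm{Len}_\epsilon=\Theta(B_1+\dots+B_h),$$

*with constants independent of $h$.*

Equal ranges give $\Theta(hT^{1/h})$, and binary ranges give $\Theta(\log T)$.

## 5 Conclusion and Future Directions

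For BiPE, the length needed to determine a model is the number of segments plus the segment length. For flat encodings with long-range positional dependence, it is their product. This gives an exact sense in which BiPE reduces length extrapolation to the number of segments.

The result concerns what short texts determine, and does not show that gradient descent on natural text finds the right model. Our short texts contain runs of bare separators, and the constant produced by the proof is enormous. Two directions remain. The first is to test such texts as training data. The second is to extend Theorem 4.2 to shifts at intermediate levels.

## A Proofs

### A.1 Technical Lemmas

A *shortening* of $x$ is a text $y\in\mathcal X$ that keeps some whole segments of $x$, including the last, at their original positions. The other tokens of $y$ are *fillers*. Kept tokens are named by their indices in $x$. We write $P^x_a$ and $P^y_a$ for the normalized kernels of head $a$ on the two texts.

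Fix a model and run it on $x$. The *test functions* of head $a$ at token $i$ are $j\mapsto e^{s_{ij}}$ and the $d$ coordinates of $j\mapsto e^{s_{ij}}u_{\ell-1}(j)$, extended by zero to fillers. They are bounded by $\kappa$. For kept $i$, let $\Delta(i)$ be the maximum of $|P^y_a\varphi(i)-P^x_a\varphi(i)|$ over all heads $a$ and their test functions $\varphi$ at $i$. For fillers put $\Delta=2\kappa$. Thus $\Delta\le2\kappa$ everywhere.

A sequence of heads $a_1,\dots,a_r$ defines a *walk* in $y$. It starts at the last token $i_0$ and draws $i_t$ from $P^y_{a_t}(i_{t-1},\cdot)$.

**Lemma A.1.** *For a constant $C_0$ depending only on the architecture,*

$$\|f(x)-f(y)\|\le C_0\sum_{r=0}^{L}\ \sum_{a_1,\dots,a_r}\mathbb E_{\rm walk}\,\Delta(i_r).$$

*Proof.* Let $e_\ell(i)$ be the distance between the layer-$\ell$ states of a kept token in the two runs, and put $e_\ell=2$ on fillers. Fix a kept $i$ and a head $a$ in layer $\ell$. Recomputing a test function from the run on $y$ changes its value at $j$ by at most $\kappa(C+1)(e_{\ell-1}(i)+e_{\ell-1}(j))$. So the numerators in (1), and likewise the denominators, differ between the runs by at most

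$$\tau=\Delta(i)+\kappa(C+1)\big(e_{\ell-1}(i)+P^y_ae_{\ell-1}(i)\big).$$

The denominators are at least 1 and the outputs have norm at most 1, so the outputs differ by at most $2\tau$. Hence, for a constant $C_1\ge1$,

$$e_\ell\le C_1\Big(\Delta+e_{\ell-1}+\sum_aP^y_ae_{\ell-1}\Big).$$

This also holds on fillers, and $e_0\le\Delta$. Iterate $L$ times. ∎

The next lemma combines Følner's (1955) nearly invariant sets with min-wise hashing (Broder, 1997).

**Lemma A.2.** *Let $A\subset\mathbb Z$ be finite with $0\in A$, and let $\eta>0$. There are a set $V\subset\mathbb Z$, of size bounded in terms of $|A|$ and $\eta$, and a random map $z:\mathbb Z\to\mathbb Z$ such that, for every $q$,*

$$z(q)\in q+V,\qquad \Pr[\,z(q-c)\ne z(q)\text{ for some }c\in A\,]\le\eta .$$

*Proof.* Let $V_r$ be the set of sums of $r$ elements of $A$, and put $\delta=\eta/(2|A|)$. Since $|V_r|\le(r+1)^{|A|}$, some $r$ bounded in terms of $|A|$ and $\eta$ has $|V_{r+1}|\le(1+\delta)|V_r|$. Take $V=V_r$. For $c\in A$, both $V$ and $V+c$ lie in $V_{r+1}$, so their symmetric difference has size at most $2\delta|V|$.

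Give the integers independent uniform labels in $[0,1]$, and let $z(q)$ be the point of $q+V$ with least label. Then $z(q)\ne z(q-c)$ only if the least label in $(q+V)\cup(q-c+V)$ lies in the symmetric difference. This has probability at most $2\delta$. Sum over $c$. ∎

### A.2 Proofs of Main Theorems

In the lower bounds, unused layers copy their input, and scores are specified up to an additive constant.

#### A.2.1 Proof of Theorem 3.1

Put $T=NB$. For absolute embeddings, compare the zero model with the indicator of position $T$.

For the other two cases, let $f'$ average the indicator of $\mathtt a$ uniformly. Take the full text whose ordinary symbols are $\mathtt a$ in the first $N/3$ segments and $\mathtt b$ afterwards. On this text $f'=\phi\ge1/6$.

Let $f$ add the T5 bias $-1/2$ at distances of at least $2T/3$. Then $f=f'$ up to length $2T/3$, while $f\le0.7\phi$ on the full text.

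Alternatively, let $f$ use the rotary score $\cos(\pi(i-j)/T)$. Up to length $T/20$ the scores vary by less than $0.013$, so $|f-f'|<0.02$. On the full text every $\mathtt a$ has score at most $-1/2$, while the mean of $e^{s_{Tj}}$ is at least 1 by Jensen's inequality. So again $f\le0.7\phi$.

In both cases the gap on the full text is at least $0.05$. ∎

#### A.2.2 Proof of Theorem 3.2

For the lower bound, the indicator of offset $B$ vanishes below length $B$. Next, average the indicator of $\mathtt a$ with shift $N-1$ in one model and with shift $N$ in another. These agree on texts with fewer than $N$ segments and differ by $1/2$ on $\mathtt a\#^N$.

For the upper bound, fix $x$ and the at most $2LH$ shifts of two models. We construct a random shortening $y$ of the stated length such that each model satisfies

$$\mathbb E\|f(x)-f(y)\|\le\epsilon/2.\tag{2}$$

The theorem then follows from the triangle inequality.

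*Proof Sketch.* We bundle segments into cells that shifts rarely leave. We also cut $x$ into blocks of geometrically decreasing size, from the end to the beginning. Each block is sampled at its own rate, and each sample must be much larger than the samples preceding it in the text. We can therefore afford to sample only a bounded number of blocks. To arrange this, we draw cells in large packets that all point into the same few blocks.

**Groups and Cells.** Fix $\eta\in(0,1/4]$, to be chosen at the end. Without ALiBi heads let $R=1$. Otherwise take an integer $R=O(\log B)$ with $B\sum_{t\ge R}e^{-\lambda_0t}\le\eta$. Merge the segments into consecutive *groups* of $R$ segments. Each group has at most $b=RB$ tokens.

Call shift and ALiBi heads *local*. The *window* of a local head at $i$ consists of $i$ and the tokens $j\le i$ in the target segment (for a shift) or in the last $R$ segments (for ALiBi). Let $A$ consist of 0, the numbers $\lfloor c/R\rfloor$ and $\lceil c/R\rceil$ for each shift $c$, and 1 if there are ALiBi heads. Every window of a token in group $q$ lies in the groups $q-A$.

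Apply Lemma A.2, and let $v$ be the resulting bound on $|V|$. A *cell* is the union of the groups $q$ with a given *center* $z(q)$, so it has at most $v$ groups. A token of group $q$ is *cut* if $z$ is not constant on $q-A$. Each token is cut with probability at most $\eta$.

**Constants.** Let $\nu=1+LH(d+1)$ and $g=\lceil2/\eta\rceil$. Choose an integer $G\ge2$, put $\Lambda=G^g$, and then choose an integer $k\ge v+1$, so that

$$\frac{24+\nu\kappa}{G}+\frac{(3L+3)\nu\kappa\Lambda}{\sqrt k}\le\eta^2.\tag{3}$$

Let $J=N$, which will bound the number of fillers. Put

$$a^*=v\sum_{\ell=0}^L(5kv)^\ell,\qquad \mu=2k\Lambda(J+vb),\qquad M=\mu\Lambda^{a^*}.$$

Thus $M=O(J+RB)$.

**Blocks.** Draw $\sigma$ uniformly from $\{0,\dots,g-1\}$ and put $t_\beta=|x|G^\sigma\Lambda^{-\beta}$. Let $\bar\imath$ be the index of the last token in the group of $i$. Token $i$ belongs to *block* $\beta\ge0$ if $t_{\beta+1}<\bar\imath\le t_\beta$. Higher block numbers come earlier in the text, and the blocks $\ge\beta$ form a prefix of at most $t_\beta$ tokens.

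A token of block $\beta$ is *marginal* if $\bar\imath\le G^2t_{\beta+1}$. This means that $\sigma+\lfloor\log_G(|x|/\bar\imath)\rfloor$ is $-1$ or $-2$ modulo $g$, which has probability $2/g\le\eta$.

**Sampling.** Keep the cell of the last token, and assign *generation* 0 to the blocks it meets. Let $\rho_0$ be the integer power of $G$ with $M\le\rho_0t_0<GM$. We run stages $\beta=0,1,\dots$, with rates $\rho_\beta$ and budgets $m_\beta=\rho_\beta t_\beta$.

- If $\rho_\beta\ge1$, keep all blocks $\ge\beta$ and stop. They form the *intact prefix*.
- Otherwise, if block $\beta$ has no generation, put $\rho_{\beta+1}=\Lambda\rho_\beta$.
- Otherwise block $\beta$ is *active*. Sample as described next, and put $\rho_{\beta+1}=G\rho_\beta$.

At an active stage, write $\rho_\beta=G^{-p}$ and restrict all cells to the blocks $\ge\beta$. Give each token of block $\beta'\ge\beta$ the weight

$$1/\max\{\mu,\ m_\beta(G/\Lambda)^{\beta'-\beta}\}.$$

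The total weight is at most $\rho_\beta^{-1}\sum_{r\ge0}G^{-r}\le2/\rho_\beta$. Each cell weighs at most $vb/\mu\le1/(2k)$.

The *profile* of a center $z$ lists the block numbers of the groups $z-w$, for $w\in V$, clipped to $[\beta-1,\beta+p]$. Group indices before the text count as $\beta+p$, and those after it as $\beta-1$. Each entry is monotone in $z$, so there are at most $v(p+1)+1$ profiles.

Pack the cells of each profile greedily, in order of their centers, into *packets* of weight at most $1/k$. All but one packet per profile weigh more than $1/(2k)$. Since $p+1\le G^p$, the number of packets is at most

$$4k/\rho_\beta+v(p+1)+1\le5k/\rho_\beta .$$

Add empty packets to form $5k$ *batches* of $1/\rho_\beta$ packets each. Choose one packet uniformly from each batch, independently, and keep its tokens.

Each packet meets at most $v$ of the blocks $\beta,\dots,\beta+p-1$. If block $\beta$ has generation $\ell<L$, assign generation $\ell+1$ to those of these blocks that a chosen packet meets, unless they already have a smaller one. The blocks $\ge\beta+p$ will lie in the intact prefix, because the rate grows by a factor of at least $G$ per stage.

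Finally, replace every segment that was not kept by a single $\#$. This gives $y$.

**Length of the Shortening.** A block's generation is final when its stage begins. So at most $v(5kv)^\ell$ blocks have generation $\ell$, and at most $a^*$ stages are active. The budget is multiplied by $G/\Lambda\le1/2$ after an active stage and is unchanged otherwise. Hence $m_\beta\ge\mu$, and $m_\beta\ge m_\alpha(G/\Lambda)^{\beta-\alpha}$ for $\alpha\le\beta$. By the choice of weights,

$$\text{a packet of a stage }\alpha\le\beta\text{ has at most }m_\beta/k\text{ tokens in blocks}\ge\beta.\tag{4}$$

An active stage $\beta$ therefore keeps at most $5m_\beta$ tokens, and the last stage keeps at most its budget. Summing a geometric series,

$$\text{the stages}\ge\beta\text{ together keep at most }11m_\beta\text{ tokens}.\tag{5}$$

In particular, $|y|\le11GM+vb+J=O(J+RB)$ for every outcome.

**Good Tokens.** Let $i$ be a nonmarginal token of an active block $\beta$. Since $t_{\beta+1}\ge\mu/\Lambda\ge b$, we have

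$$i\ge G^2t_{\beta+1}/2,\qquad m_\beta\le\Lambda\rho_\beta i.\tag{6}$$

Let $S_i$ be the set of tokens $j\le i$ of block $\beta$ that were chosen at stage $\beta$. Let $O_i$ count the other tokens of $y$ up to position $\pi_i$. Define

$$Z(i)=\frac{O_i}{\rho_\beta i}+\sum_\varphi\Big|\frac1{\rho_\beta i}\sum_{j\in S_i}\varphi(j)-\frac1i\sum_{j=1}^i\varphi(j)\Big|,$$

where $\varphi$ ranges over the constant 1 and all test functions at $i$. There are $\nu$ terms in this sum. A token is *good* if it lies in an active block, is neither cut nor marginal, and has $Z(i)\le\eta$.

**Regular Paths.** Fix a sequence of at most $L$ heads. A step of the walk from a good token $i$ of block $\beta$ is *legal* in the following cases:

- The head is local, and the step lands in its window.
- The head is global, and the step lands in $S_i$, in a packet of stage $\beta$ where no earlier global step has landed.

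A path from $i_0$ is *regular* if all its steps start at good tokens and are legal.

On a regular path, local steps stay in one cell and never decrease the block number. That cell is the last token's cell, or it belongs to the chosen packet of the latest global step. Two facts follow. First, by induction, after $\ell$ global steps the path is in the intact prefix or in an active block of generation at most $\ell$. Second, if the path ends at a good token $i$, then all windows at $i$ are kept.

Consider such an endpoint $i$.

- For a shift head, $P^y(i,\cdot)=P^x(i,\cdot)$.
- For an ALiBi head, both distributions put mass at least $1-\eta$ on the window and are proportional there. Their $\ell_1$ distance is at most $2\eta$, and $P^y\le2P^x$ on the window.
- For a global head, $|S_i|+O_i$ lies between $(1-\eta)\rho_\beta i$ and $(1+\eta)\rho_\beta i$. Thus $P^y\le2P^x/\rho_\beta$ on $S_i$, and each test average changes by at most $2\kappa\eta$.

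Therefore $\Delta(i)\le2\kappa\eta$. By (3), (4) and (6), the next step is illegal with probability at most $2\eta+2L\Lambda/k\le3\eta$.

**Change of Measure.** Call a token *bad* if it lies in an active block and is not good. We bound the probability that a regular path ends at a bad token.

Fix a path $\gamma$ in $x$ for an initial part of the head sequence. Let $i$ be its endpoint, and let $P^x(\gamma)$ be its probability under the kernels of $x$. If $\gamma$ is regular, the walk in $y$ follows it with probability at most

$$2^LP^x(\gamma)\prod_{\text{global steps}}\rho^{-1},$$

where each $\rho$ is the rate of the block in which the step lands.

Define a modified sampling process $\widetilde\Pr$ as follows. At each active stage, consider the landing points of the global steps of $\gamma$ in the current block. If they lie in distinct batches, force those batches to choose the packets containing them. All other choices are unchanged, and at most $L$ batches are forced in total.

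On outcomes where $\gamma$ is regular, the likelihood ratio of the modified process to the original one is exactly $\prod\rho^{-1}$. Hence

$$\Pr[\text{the walk follows }\gamma,\ \gamma\text{ is regular},\ i\text{ is bad}]\le2^LP^x(\gamma)\,\widetilde\Pr[i\text{ is bad}].\tag{7}$$

**Bad Tokens Are Rare.** The modification does not affect the cells or $\sigma$, so $i$ is cut or marginal with probability at most $2\eta$. Condition on cells and a value of $\sigma$ for which it is neither, and let $\beta$ be its block. Set $Z(i)=0$ when $\beta$ is not active. We bound $\widetilde{\mathbb E}Z(i)$ using (4)–(6).

There are four contributions to $O_i/(\rho_\beta i)$.

1. Fillers and the last token's cell contribute at most $(J+vb)\Lambda/\mu=1/(2k)$.
2. The stages after $\beta$ contribute at most $11m_{\beta+1}/(\rho_\beta i)=11Gt_{\beta+1}/i\le22/G$.
3. Forced packets of stages before $\beta$ contribute at most $L\Lambda/k$.
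4. Given the preceding stages, the unforced choices at a stage $\alpha<\beta$ keep at most $\rho_\alpha i$ of the first $i$ tokens in expectation. Since $\rho_\beta\ge G^{\beta-\alpha}\rho_\alpha$ whenever stage $\beta$ is reached, their total expected contribution is at most $\sum_{r\ge1}G^{-r}\le2/G$.

Now fix $\varphi$ and condition on the stages before $\beta$. Tokens outside block $\beta$ contribute at most $\kappa t_{\beta+1}/i\le\kappa/G$ to the true average. The sampled average is a sum of $5k$ independent terms, one per batch, each of absolute value at most $\kappa\Lambda/k$. Without forcing, its mean is the contribution of block $\beta$ to the true average, and its standard deviation is at most $\sqrt5\kappa\Lambda/\sqrt k$. Forcing changes it by at most $2L\kappa\Lambda/k$.

Adding these bounds and using (3) gives $\widetilde{\mathbb E}Z(i)\le\eta^2$. Markov's inequality then yields $\widetilde\Pr[i\text{ is bad}]\le3\eta$.

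**Conclusion of the Proof.** Sum (7) over the paths of each length. A regular initial part of the walk ends at a bad token with probability at most $3(L+1)2^L\eta$. A regular initial part is followed by an illegal step with probability at most $3L\eta$.

If neither happens, the walk is regular and ends at a good token, or it enters the intact prefix. In the first case $\Delta\le2\kappa\eta$ at its endpoint. In the second it stays in that prefix, where $\Delta=0$. Thus

$$\mathbb E\Delta(i_r)\le2\kappa\eta\big(1+3L+3(L+1)2^L\big).$$

By Lemma A.1, (2) holds for an $\eta$ depending only on the architecture and $\epsilon$. ∎

The argument used only two properties of the fillers: there are at most $J$ of them, and they make $y$ a shortening of $x$.

#### A.2.3 Proof of Corollary 3.3

Suppose the automaton enters a discarded segment $w\#$ in state $q$. Replace $w$ by a shortest separator-free word that takes $q$ to the same state as $w$ does. Its length is at most $\min\{|w|,Q-1\}$. The result is a shortening with at most $J=QN$ fillers, and it belongs to the language exactly when $x$ does. By (2), some outcome has $\|f(x)-f(y)\|\le\epsilon/2$, so the sign at $x$ is correct. ∎

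#### A.2.4 Proof of Theorem 4.1

Write $[t]=\min\{1,\max\{0,t\}\}$. In each part we build a model that outputs 1 on some text and 0 on all short texts, and compare it with the zero model.

**Part 1.** For every constant $D$ there is $\alpha>0$ with the following property (Vadhan, 2012, Theorem 4.4). For all $m$, there is a bipartite multigraph with $m$ vertices per side and left degree $D$ in which every left set $X$ with $|X|\le\alpha m$ has $|\Gamma(X)|\ge(D-2)|X|$. Take $D=10$, with the last $N/2$ segment indices on the left and the first $N/2$ on the right.

In layer 1, ten pointer heads follow the edges and average $\mathbf 1[o_j>B/2]$. Put

$$z_i=\min\{\mathbf 1[n_i>N/2],\ [2\,\mathrm{out}_1(i)],\dots,[2\,\mathrm{out}_{10}(i)]\}.$$

Layer 2 computes the uniform average $\bar z$ and outputs $[4\bar z-1]$. This is 1 on a full text.

Suppose the output on $y$ is positive, and let $X$ be the set of segments containing a token with $z_i>0$. Then $|y|<4|X|B$. Every segment in $\Gamma(X)$ is longer than $B/2$, so $|y|>|\Gamma(X)|B/2$. Hence $|\Gamma(X)|<8|X|$, which forces $|X|>\alpha N/2$. Applying expansion to a subset of $X$ gives $|\Gamma(X)|=\Omega(N)$, so $|y|=\Omega(NB)$.

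**Part 2.** In layer 1, a head with shift $N/2$ averages $\mathbf 1[o_j>B/2]$. Put $z_i=\min\{\mathbf 1[o_i=1],[2\,\mathrm{out}(i)]\}$. Layer 2 computes the ALiBi average $\bar z$ with $\lambda=2\ln B/N$ and outputs $[4\bar z-1]$. On $N/2$ segments of length $B$ followed by $N/2$ bare separators, the two halves have equal kernel mass, so the output is 1.

Suppose the output on $y$ is positive. Then $y$ has more than $N/2$ segments, so the total kernel mass is at least $\sum_{t=0}^{N/2-1}e^{-\lambda t}\ge1/(2\lambda)$. More than $1/(8\lambda)$ tokens therefore have $z_i>0$. They lie in distinct segments and point to distinct segments longer than $B/2$. Hence $|y|>NB/(32\ln B)$.

**Part 3.** A global head gives score $\ln B$ to tokens of offset 1 and score 0 to the others, and averages $\mathbf 1[o_j>1]$. On a text $y$ with $N$ segments it returns at most $|y|/(NB)$. On a full text it returns $(B-1)/(2B-1)\ge1/3$. So $\min\{\mathbf 1[n_i=N],[6\,\mathrm{out}(i)-1]\}$ is 1 on a full text and vanishes up to length $NB/6$. ∎

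#### A.2.5 Proof of Theorem 4.2

Put $D=\sum_tB_t$. The indicator of position $(B_1,\dots,B_h)$ vanishes on texts of length at most $\sum_t(B_t-1)$, which is at least $D/2$. This proves the lower bound.

For the upper bound, run the construction of Section A.2.2 with the segments of $x$ numbered in reading order. Here $R=1$, $b=B_1$ and $A=V=\{0\}$. Cells are single segments, and packets are runs of consecutive segments. The kept tokens therefore form at most $5ka^*+2$ runs.

Consider the gap before a kept run. It begins at some position $c$, and the run begins at some position $c'$, with $c_1=c'_1=1$. Let $t$ be the highest level at which they differ. Fill the gap with $c'_t-c_t$ separators of level $t$, followed by $c'_r-1$ separators of level $r$ for $r=t-1,\dots,2$. This reaches $c'$ in fewer than $D$ tokens and stays within the ranges.

We obtain a shortening with at most $J=(5ka^*+2)D$ fillers. The constants $k$ and $a^*$ do not depend on $J$, so the proof of (2) applies with this value. It gives $|y|=O(D)$. ∎
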